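\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand*{\QEDB}{\hfill\ensuremath{\square}}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{property}{Property}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{\bf Symmetries of distribution-free Cram\'er--von Mises indices on a Riemannian manifold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a real output, the Cram\'er--von Mises criterion is a $U$--statistic that detects every kind of dependence and has the same null law for all continuous output distributions. We study whether an invariant criterion on a Riemannian manifold can keep these properties. We consider the indices built on bounded test functions located by finitely many copies of the output, estimated from one input-output sample, with any normalization bounded away from zero. On a connected manifold of dimension at least two, such an index can be consistent, asymptotically distribution-free and invariant under a given compact group of isometries if and only if the group is finite and cyclic or dihedral. Among symmetric spaces, only the line and the circle carry a fully invariant one. For inputs with finitely many values we also treat arbitrary bounded degenerate kernels and arbitrary normalizations. On spheres of dimension at least two, and on Euclidean spaces of dimension at least three, none of these is invariant, distribution-free and sensitive to all $N^{-1/2}$ alternatives.
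\end{abstract}

\section{Introduction}

Global sensitivity analysis scores the influence of a random input $X$ on the output $Z$ of a system. Before ranking the inputs, one usually screens them by testing whether their scores are zero (see for example \cite{daveiga} and \cite{delozzo}). For a real output, the Cram\'er--von Mises criterion, introduced in this context in \cite{gkl}, suits both tasks. It involves the whole law of the output and is estimated by an average over subsamples of fixed size. It also depends only on ranks, so one table of critical values serves all continuous output laws.

Fraiman, Gamboa and Moreno \cite{fgm} carried this criterion to a Riemannian manifold. They replace half-lines by the geodesic balls whose diameter joins two copies of the output, which makes the index invariant under isometries. On the line their normalizing constant is $1/6$ whatever the output law, while on a manifold it has to be estimated. In \cite{gklm} the balls are replaced by arbitrary test functions located by several copies of the output. This leaves much freedom, and it is natural to ask whether some invariant choice recovers the universal null law of the real case.

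The difficulty is an old one. Criteria based on the multivariate distribution function are not distribution-free \cite{simpson}. Statistics such as symmetric rank covariances \cite{weihs}, the ball divergence \cite{pan} and the projection-averaged Cram\'er--von Mises statistic \cite{kim} are calibrated by resampling, as in \cite{bickel}. For invariant tests on manifolds we refer to \cite{gine} and to \cite{jupp}, where the lack of a canonical probability integral transform is discussed. Distribution-free multivariate tests do exist. They use for instance optimal matchings \cite{rosenbaum} or optimal transport ranks (\cite{deb}, \cite{shi}), so they solve a problem on the whole sample and are not $U$--statistics of fixed order. The structure of distribution-free statistics on the line was studied in \cite{birnbaum}. We know of no earlier result that rules out every choice of test functions in higher dimension.

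In this paper we answer the question for all compact groups of isometries. Let the manifold be connected and of dimension at least two, let the test functions be bounded, and let the normalization be bounded away from zero. Then a consistent, invariant and asymptotically distribution-free Cram\'er--von Mises index exists exactly when the group is finite and cyclic or dihedral (Theorem \ref{thm:main}). When the input takes finitely many values, as in the two-sample problem, the obstruction is not limited to the Cram\'er--von Mises form. A bounded degenerate $U$--statistic that is invariant under a compact, connected, non-abelian group cannot be both distribution-free and sensitive to all local alternatives, however it is normalized (Theorem \ref{thm:general}). These results concern statistics computed from a single input-output sample. They do not concern the Pick--Freeze design, whose null limit is Gaussian.

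The proofs compare two kinds of output laws. Under an invariant law, the group acts on the eigenspaces that define the null limit. Under other laws, produced by Ramsey's theorem, the statistic is almost a rank statistic on the line, and its spectrum is that of a one-dimensional boundary value problem. A distribution-free statistic has the same spectrum in both cases. Extracting an order-invariant pattern is the classical use of \cite{ramsey}, and random structures whose law is unchanged by restricting the sample space are studied in \cite{coregliano}.

Section \ref{sec:basic} fixes the setting and the assumptions. Section \ref{sec:index} defines the indices and states the results. Section \ref{sec:examples} applies them to several output spaces, and the last section lists some questions left open. The proofs are gathered in the Appendix.

\section{Basic concepts}
\label{sec:basic}

Let $\M$ be a connected Riemannian manifold without boundary, of dimension $k$ and with volume measure $v$. We write $\Pc$ for the set of probability measures having a density with respect to $v$.

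The isometries of $\M$ form a Lie group, which is compact when $\M$ is, and the fixed points of an isometry other than the identity form a $v$--null set (see \cite{kobayashi}, Chapter II). So an infinite compact group of isometries contains a circle. Further, if a group of isometries is finite or is a circle, almost every point is \textit{free}, that is, has a trivial stabilizer. Indeed, a non-trivial stabilizer contains one of the countably many non-trivial elements of finite order. By averaging, any compact group of isometries preserves some $P\in\Pc$ with a positive density.

The input $X$ lies in a standard Borel space $\mathcal X$ and has a known law $\mu$, which is not a point mass. A law on $\mathcal X\times\M$ is \textit{admissible} if it has a density with respect to $\mu\otimes v$. The \textit{spectrum} of a compact self-adjoint operator will mean the list of its non-zero eigenvalues, with multiplicities.

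\subsection{Indices of finite order}

Let $m\ge2$ and let $h$ be a bounded, measurable and symmetric function on $(\mathcal X\times\M)^m$. Given independent copies $W_i$ of $W=(X,Z)$, the associated \textit{index of order $m$} and its estimator are
\[
S(X,Z)=\E\,h(W_1,\ldots,W_m),\qquad
\hat S_N=\binom Nm^{-1}\sum_{i_1<\cdots<i_m}h(W_{i_1},\ldots,W_{i_m}).
\]
We always require $h$ to be \textit{degenerate}: for every $P\in\Pc$, the integral $\int h(w,\cdot)\,d(\mu\otimes P)^{m-1}$ is zero for $\mu\otimes P$--almost every $w$. This is automatic if $S$ is non-negative on admissible laws and vanishes at every $\mu\otimes P$, since it is then the first order condition for a minimum.

Let $H_P$ be the operator on $L^2(\mu\otimes P)$ with kernel $\binom m2\int h(w,w',\cdot)\,d(\mu\otimes P)^{m-2}$, and let $(\lambda_j)$ be its spectrum. Under the null law $\mu\otimes P$ we have (\cite{serfling}, Section 5.5.2)
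\begin{equation}
\label{eq:limit}
N\hat S_N\xrightarrow{\ \mathcal L\ }\sum_j\lambda_j(\xi_j^2-1),
\end{equation}
with independent standard Gaussian $\xi_j$. For $q\ge2$, the $q$th cumulant of the limit is $2^{q-1}(q-1)!\tr H_P^q$, and
\begin{equation}
\label{eq:trace}
\tr H_P^q=\binom m2^q\,\E\prod_{i=1}^qh(W_i,W_{i+1},\mathbf W_i).
\end{equation}
Here $W_{q+1}=W_1$, and each $\mathbf W_i$ consists of $m-2$ further independent copies of $W$. These traces are the Taylor coefficients of $\sum_j\lambda_j^2/(1-\lambda_jz)$. Hence the limit law, the traces and the spectrum determine one another.

\subsection{The assumptions}

Let $G$ be a group of isometries of $\M$.

\medskip
\textbf{HI) Invariance.} $S(X,\gamma Z)=S(X,Z)$ for all $\gamma\in G$ and all admissible laws.

\smallskip
\textbf{HC) Consistency.} For admissible laws with $X\sim\mu$, the index vanishes only if $X$ and $Z$ are independent.

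\smallskip
\textbf{HF) Distribution-freeness.} There is a normalization $D:\Pc\to(0,\infty)$, with $\inf D>0$, such that the limit law of $N\hat S_N/D(P)$ under $\mu\otimes P$ is the same for all $P\in\Pc$. Without the condition $\inf D>0$ we speak of \textit{weak} \textbf{HF}.

\smallskip
\textbf{HL) Local power.} Let $P\in\Pc$ and let $g\neq0$ be a bounded element of $L^2(\mu\otimes P)$, centered in each variable. Then the limit law of $N\hat S_N$ under $(1+g/\sqrt N)\,\mu\otimes P$ differs from \eqref{eq:limit}.
\medskip

These assumptions can be read on $H_P$. Condition \textbf{HF} says that the spectrum of $H_P/D(P)$ does not depend on $P$. For bounded centered $g$, the index of $(1+\epsilon g)\,\mu\otimes P$ is $\epsilon^2\langle g,H_Pg\rangle+O(\epsilon^3)$, and $H_P1=0$. So, under \textbf{HI}, the operator $H_P$ commutes with the elements of $G$ that preserve $P$. Finally, \textbf{HL} implies $H_Pg\ne0$ for the functions $g$ that appear in it. Otherwise $g$ is orthogonal to all the eigenfunctions behind \eqref{eq:limit}, the log-likelihood ratio is asymptotically independent of $N\hat S_N$, and Le Cam's third lemma (\cite{vdv}, Theorem 6.6) leaves the limit unchanged.

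\begin{remark}
By \eqref{eq:trace}, $P\mapsto\tr H_P^q$ is continuous in total variation and polynomial along segments. Therefore \textbf{HF} holds with $D=1$ as soon as the limit \eqref{eq:limit} is the same for the smooth positive densities of one open total variation ball of $\Pc$. The negative results below thus cannot be avoided by a smoothness or a local assumption of this kind.
\end{remark}

\section{Distribution-free indices}
\label{sec:index}

\subsection{Constructing the index}

Let $p\ge1$. For $a\in\M^p$, let $T_a$ be a test function on $\M$ with values in $\R$, or more generally in a real separable Hilbert space. We only assume that $(a,z)\mapsto T_a(z)$ is measurable and bounded. Let $\kappa$ be a bounded, measurable, symmetric kernel on $\mathcal X$ with $\int\kappa(x,\cdot)\,d\mu=0$, such that $\langle b,\kappa b\rangle>0$ for every bounded centered $b\ne0$ in $L^2(\mu)$. For $P\in\Pc$ set
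\[
K_P(z,z')=\int_{\M^p}\Big\langle T_a(z)-\int T_a\,dP,\ T_a(z')-\int T_a\,dP\Big\rangle\,dP^p(a).
\]
We also write $K_P$ for the positive operator on $L^2(P)$ with this kernel.

\begin{definition}
\label{def:cvm}
A Cram\'er--von Mises index is an index of the form
\[
S(X,Z)=\E\left[\kappa(X,X')\,K_P(Z,Z')\right],
\]
where $P$ is the law of $Z$ and $(X',Z')$ is an independent copy of $(X,Z)$.
\end{definition}

If $X$ takes finitely many values, $T_a$ is real and $\kappa(x,x')=\I_{\{x=x'\}}/\mu(x)-1$, then
\[
S=\int\operatorname{Var}\big(\E[T_a(Z)\mid X]\big)\,dP^p(a).
\]
This is the numerator of the index of \cite{gklm}, whose denominator is $\tr K_P$. Geodesic balls of diameter $\overline{a_1a_2}$ give the index of \cite{fgm}. For a continuous input, Definition \ref{def:cvm} contains criteria of Hoeffding type and the kernel indices of \cite{daveiga} with bounded kernels. Hilbert-valued test functions allow an average over an auxiliary parameter, such as the direction of projection in \cite{kim}.

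A Cram\'er--von Mises index has order $m=p+4$. Its kernel is the symmetrization of
\[
\kappa(x_1,x_2)\,\big\langle T_a(z_1)-T_a(z_3),\,T_a(z_2)-T_a(z_4)\big\rangle,\qquad a=(z_5,\ldots,z_{p+4}).
\]
Integrating this expression in $x_1$ or in $x_2$ gives zero. So the kernel is degenerate and $H_P=\kappa\otimes K_P$. Since $\tr H_P^q=\tr\kappa^q\tr K_P^q$, condition \textbf{HF} says that the spectrum of $K_P/D(P)$ is constant. Further, for bounded centered $b$ and $f$, the index of $(1+\epsilon\,b\otimes f)\,\mu\otimes P$ equals
\begin{equation}
\label{eq:inj}
\epsilon^2\langle b,\kappa b\rangle\langle f,K_Pf\rangle.
\end{equation}
Hence, under \textbf{HC}, $K_Pf\ne0$ for every bounded centered $f\neq0$. As $K_P$ is real, this also holds for complex $f$.

\subsection{A particular case: the line and the circle}
\label{sec:circle}

On the line, let $T_a$ be the indicator of the interval with endpoints $a_1$ and $a_2$, as in \cite{fgm}. On the circle, let it be the indicator of the counterclockwise arc from $a_1$ to $a_2$. Replacing a set by its complement does not change the kernel $h$. So both indices are invariant under all isometries, and cutting the circle at a point turns the second into the first. This is Watson's criterion \cite{watson}.

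Let $P$ be any law without atoms, with distribution function $F$. The kernel only involves the ranks of the outputs, so we may replace $Z$ by the uniform variable $U=F(Z)$, which determines $Z$ almost surely. The null law of $\hat S_N$ is therefore free of $P$ for every $N$. The spectrum of $K_P$ consists of the numbers $1/(2\pi^2j^2)$, $j\geq1$, each counted twice. Their sum is the constant $1/6$ of \cite{fgm}.

If $S=0$, then almost surely $t\mapsto\mathbb P(U\le t\mid X)-t$ is constant almost everywhere on $[0,1]$. It is right-continuous and vanishes at $0$, so it is zero and the index is consistent.

\subsection{Classification for a Riemannian manifold}

\begin{theorem}[Classification]
\label{thm:main}
Let $k\ge2$ and let $G$ be a compact group of isometries of $\M$. There is a Cram\'er--von Mises index satisfying \textbf{HI}, \textbf{HC} and \textbf{HF} if and only if $G$ is isomorphic to a finite subgroup of $O(2)$, that is, $G$ is finite and cyclic or dihedral. In that case one can take $p=2$, $D=1$ and indicators as test functions, and the null law of $\hat S_N$ is free of $P$ for every $N$.
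\end{theorem}

\begin{corollary}[Fully invariant indices]
\label{cor:full}
Let $G$ be the group of all isometries of $\M$.
\begin{enumerate}[label=(\roman*)]
\item If $\M$ is compact, a Cram\'er--von Mises index satisfying \textbf{HI}, \textbf{HC} and \textbf{HF} exists if and only if $\M$ is a circle, or $G$ is finite and cyclic or dihedral.
\item If $\M$ is a symmetric space, such an index exists if and only if $\M$ is the line or a circle.
\end{enumerate}
\end{corollary}

\subsection{Asymptotic properties of the spectrum}

Theorem \ref{thm:main} rests on two facts. The first one reduces parts of the spectrum of $K_P$ to a finite-dimensional family of operators on the complex space $L^2[0,1]$.

Let $U_1,\ldots,U_p$ be independent and uniform on $[0,1]$, and let $I(s)=\#\{i:U_i<s\}$. For a positive semidefinite Hermitian matrix $C=(C_{ij})_{0\le i,j\le p}$, let $K^C$ be the operator with kernel
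\[
K^C(s,t)=\E\,C_{I(s),I(t)}.
\]
Let $\Pi$ be the projection on the functions of mean zero. For a group $\Gamma$ preserving $P$ and a homomorphism $\chi$ from $\Gamma$ to the unit circle, write
\[
L^2_\chi(P)=\{f\in L^2(P): f\circ\gamma=\chi(\gamma)f\ \text{ for all }\gamma\in\Gamma\}.
\]

\begin{property}
\label{prop:reduction}
Let a Cram\'er--von Mises index satisfy \textbf{HC}, \textbf{HF}, and \textbf{HI} for a finite group $\Gamma$. Let $P\in\Pc$ be $\Gamma$--invariant. For each $\chi$ there is a positive semidefinite $C$, with $|C_{ij}|\le\|T\|_\infty^2/\inf D$, such that the spectrum of $K_P/D(P)$ on $L^2_\chi(P)$ is that of $K^C$ if $\chi\ne1$, and that of $\Pi K^C\Pi$ if $\chi=1$.
\end{property}

\begin{definition}
A positive semidefinite operator $K$ on $L^2[0,1]$ is regular if its kernel is continuous, equals a polynomial $K_+$ on $\{s\ge t\}$ and a polynomial $K_-$ on $\{s\le t\}$, and
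\[
\alpha(s):=\partial_1(K_--K_+)(s,s)>0\qquad(0<s<1).
\]
Its length is $\ell(K)=\int_0^1\sqrt\alpha$. Its frequencies $\omega_1\le\omega_2\le\cdots$ are the numbers $\lambda^{-1/2}$ for $\lambda$ in its spectrum.
\end{definition}

The second fact is that the spectrum of a regular operator cannot be enlarged by a small positive proportion. Densities of sets of integers are natural densities.

\begin{property}
\label{prop:spacing}
\begin{enumerate}[label=(\roman*)]
\item The operators $K^C$ and $\Pi K^C\Pi$ either have rank at most one or are regular. The matrices $C$ for which $K^C$ is regular form a relatively open set, on which $\ell(K^C)$ is continuous.
\item If $K$ is regular with length $\ell$, then $\omega_j\sim\pi j/\ell$.
\item For such a $K$ and every $\epsilon>0$, the set $\{j:|\omega_{j+2}-\omega_j-2\pi/\ell|>\epsilon\}$ has density zero.
\item If $K$ and $K'$ are regular and the spectrum of $K$ is contained in that of $K'$, then either $\ell(K)=\ell(K')$ or $\ell(K)\le\frac23\ell(K')$.
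\end{enumerate}
\end{property}

Part (ii) is a Weyl law of a classical kind (see \cite{birman}). Part (iii) uses the Liouville transformation of Sturm--Liouville theory. It needs a separate proof because $\alpha$ may vanish at the endpoints and the boundary conditions are not local.

\subsection{Generalization for arbitrary kernels}

We now drop Definition \ref{def:cvm}. A \textit{rank index} is an index for a real output whose kernel depends on $z_1,\ldots,z_m$ only through their order.

\begin{theorem}[Arbitrary $U$--statistics]
\label{thm:general}
Assume that $X$ takes $r$ values, $2\le r<\infty$. Let $S$ be an index of order $m$, with any bounded degenerate kernel.
\begin{enumerate}[label=(\roman*)]
\item Under \textbf{HF}, the null limit of $N\hat S_N/D(P)$ is the null limit of a rank index of order $m$, and each non-zero eigenvalue of $H_P$ has multiplicity at most $r(m-1)$.
\item If $G$ is finite and \textbf{HI}, \textbf{HL} and \textbf{HF} hold, every irreducible complex representation of $G$ has dimension at most $r(m-1)$.
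\item If $G$ is compact, connected and not abelian, then \textbf{HI}, \textbf{HL} and weak \textbf{HF} cannot hold together.
\end{enumerate}
\end{theorem}

\begin{remark}
Here \textbf{HL} cannot be replaced by \textbf{HC}. The square of an invariant and consistent index is again invariant and consistent. It has $H_P=0$, so it satisfies \textbf{HF} with a null limit concentrated at zero.
\end{remark}

\section{Examples}
\label{sec:examples}

\subsection{Example 1: Output in $\R^k$}

For $k\ge2$, no rotation invariant Cram\'er--von Mises index satisfies \textbf{HC} and \textbf{HF}. The obstruction does not lie in the denominator. If $T_a$ is the indicator of the ball with center $a_1$ and radius $|a_1-a_2|$, its probability is uniformly distributed and $\tr K_P=1/6$ for every $P\in\Pc$.

Much less symmetry already suffices. Suppose only that the index is unchanged when the coordinates of the output are relabeled. By Theorem \ref{thm:main}, a Cram\'er--von Mises index of this kind with \textbf{HC} and \textbf{HF} exists for $k\le3$ and does not exist for $k\geq4$. For an input with $r$ values and an arbitrary kernel satisfying \textbf{HL} and \textbf{HF}, Theorem \ref{thm:general}(ii) gives
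\[
r(m-1)\ge\sqrt{k!/\mathrm p(k)},
\]
where $\mathrm p(k)$ is the number of partitions of $k$. Indeed, the symmetric group has $\mathrm p(k)$ irreducible representations, and their squared dimensions add up to $k!$. For a binary input and $k=10$, the order must be at least $148$.

\subsection{Example 2: Output on a compact surface}

Theorem \ref{thm:main} excludes the sphere, the flat tori and all surfaces of revolution. It also excludes every ellipsoid, because the three coordinate reflections generate a group $(\mathbb Z/2)^3$, which is neither cyclic nor dihedral.

On the sphere, let the input take $r$ values and let $S$ be any rotation invariant index of order $m$ satisfying \textbf{HF}. The spherical harmonics of degree $n$ form an irreducible representation of dimension $2n+1$. By Theorem \ref{thm:general}(i), at the uniform law the statistic has no local power in the direction of these harmonics once $2n+1>r(m-1)$.

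\subsection{Example 3: Output in a space of matrices}

The maps $A\mapsto OAO^{\top}$, $O\in SO(d)$, are isometries of the manifold of positive definite $d\times d$ matrices with its usual affine invariant metric. So Theorem \ref{thm:main} excludes $d\ge2$, and Theorem \ref{thm:general}(iii) applies for $d\ge3$.

The isotropic stiffness matrices studied in \cite{fgm} commute with one another. With bulk modulus $x$ and shear modulus $y$, their eigenvalues are $3x$, $2y$ (twice) and $y$ (three times). The induced metric is $(d\log x)^2+5(d\log y)^2$. This output space is thus a Euclidean plane, and it is excluded by Corollary \ref{cor:full}.

\section{Conclusions and Future Work}

\begin{enumerate}
\item On a symmetric space of dimension at least two, no choice of bounded test functions makes a Cram\'er--von Mises index invariant, consistent and distribution-free in the sense of \textbf{HF}.
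\item On a compact manifold of dimension at least two, the existence of such an index is decided by the isometry group alone.
\item For inputs with finitely many values, the null limits available to bounded degenerate $U$--statistics under \textbf{HF} are those of rank statistics on the line.
\item We have not decided whether Theorem \ref{thm:general}(iii) holds for the circle group when $k\ge2$. In particular, the plane is settled for Cram\'er--von Mises indices but not for arbitrary kernels.
\item We also leave open whether Theorem \ref{thm:main} remains true under weak \textbf{HF}, and what happens for groups without compact subgroups, such as the translations of the plane.
\end{enumerate}

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\begin{enumerate}[label=(\Alph*),leftmargin=*]

\item \textbf{A consequence of Ramsey's theorem.}

Let $F:\M^m\to\R^d$ be bounded and measurable, with $m\ge2$. We call $z$ a Lebesgue point of $F$ if the mean of $|F-F(z)|$ over $\prod_iB(z_i,\rho)$ tends to $0$ with $\rho$. Almost every point is a Lebesgue point.

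\begin{lemma}
\label{lem:ramsey}
Let $y_1,\ldots,y_L\in\M$ be such that $(y_{j_1},\ldots,y_{j_m})$ is a Lebesgue point of $F$ whenever $j_1,\ldots,j_m$ are distinct. (For $L=1$ there is no condition.) Let $(J,U)$ be uniform on $\{1,\ldots,L\}\times[0,1]$. There are random points $Z^n$, with laws in $\Pc$ and within distance $1/n$ of $y_J$, and a function $F^*$ of $m$ pairs $(j_i,u_i)$, with the following properties.
\begin{enumerate}[label=(\roman*)]
\item $F^*$ depends on $u_1,\ldots,u_m$ only through their order, and $|F^*|\le\sup|F|$.
\item $F^*=F(y_{j_1},\ldots,y_{j_m})$ when $j_1,\ldots,j_m$ are distinct.
\item For independent copies $(J_i,U_i,Z_i^n)$ of $(J,U,Z^n)$,
\[
\E\left|F(Z_1^n,\ldots,Z_m^n)-F^*\big((J_1,U_1),\ldots,(J_m,U_m)\big)\right|\longrightarrow0.
\]
\end{enumerate}
\end{lemma}

\textit{Proof.} Fix $n\geq m$ and split the range of $F$ into finitely many cells of diameter at most $1/n$. Given points $z_i^j$, for $i\le n'$ and $j\le L$, color each set $\{i_1<\cdots<i_m\}$ by the list of the cells that contain the values
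\[
F\big(z_{i_{\sigma(1)}}^{j_1},\ldots,z_{i_{\sigma(m)}}^{j_m}\big),
\]
for all permutations $\sigma$ and all $j_1,\ldots,j_m$. The number of colors does not depend on $n'$. By Ramsey's theorem \cite{ramsey}, we can fix $n'$ so that, for every coloring, there are $n$ indices all of whose $m$--subsets have the same color.

Draw the $z_i^j$ independently and uniformly in $B(y_j,\rho)$, with $\rho<1/(2n)$. Almost surely, all tuples with distinct lower indices are Lebesgue points. If $\rho$ is small, then with positive probability every tuple with distinct upper indices has a value within $1/n$ of $F(y_{j_1},\ldots,y_{j_m})$. Fix such an outcome, take $n$ monochromatic indices, and relabel them $1,\ldots,n$ in increasing order. There is then a function $F_n^*$ satisfying (i), and satisfying (ii) up to $1/n$, such that
\[
\big|F(z_{i_1}^{j_1},\ldots,z_{i_m}^{j_m})-F_n^*\big((j_1,i_1/n),\ldots,(j_m,i_m/n)\big)\big|\le1/n
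\]
for distinct $i_1,\ldots,i_m$.

Given $(J,U)$, let $Z^n$ be uniform in the ball of radius $\rho'<1/(2n)$ around $z^J_{\lceil nU\rceil}$. The integers $\lceil nU_i\rceil$ are distinct outside an event of probability at most $m^2/n$. By the Lebesgue point property, for small $\rho'$ the expectation in (iii), with $F_n^*$ in place of $F^*$, is at most $(2+2m^2\sup|F|)/n$. The functions $F_n^*$ lie in a bounded subset of a finite-dimensional space. Passing to a convergent subsequence and renumbering ends the proof. \QEDB

We will use the following consequence. Consider a finite product of components of $F$, each evaluated at $m$ distinct members of an independent sample of $Z^n$. By boundedness and (iii), its expectation converges to that of the same product formed with $F^*$. This applies in particular to traces such as \eqref{eq:trace}.

\item \textbf{Proof of Property \ref{prop:reduction}.}

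\begin{itemize}[leftmargin=*]
\item \textbf{Step 1} [The spectrum on $L^2_\chi(P)$ does not depend on the invariant law.]

Let $P_0$ and $P_1$ be $\Gamma$--invariant, and let $\varphi_t$ be the density of $P_t=(1-t)P_0+tP_1$. Multiplication by $\sqrt{\varphi_t}$ embeds $L^2(P_t)$ isometrically in $L^2(v)$ and commutes with $\Gamma$. It turns $K_{P_t}$, extended by zero, into the operator with kernel $\sqrt{\varphi_t(z)}\,K_{P_t}(z,z')\sqrt{\varphi_t(z')}$. This operator is continuous in $t$ for the Hilbert--Schmidt norm. By \textbf{HC} and \textbf{HF}, $D(P_t)^2$ is a fixed positive multiple of $\tr K_{P_t}^2$, so it is continuous too.

The $j$th largest eigenvalue of $K_{P_t}/D(P_t)$ on $L^2_\chi(P_t)$ is therefore continuous in $t$. By \textbf{HF} it lies in a fixed countable set. Hence it is constant.

\item \textbf{Step 2} [Choice of the invariant law.]

Let $y_1$ be a free point, and let $B$ be a ball around it whose images under $\Gamma$ are disjoint. For $Q\in\Pc$ carried by $B$, let $\bar Q$ be the average of the images of $Q$ under $\Gamma$. Restriction to $B$ is a unitary map from $L^2_\chi(\bar Q)$ onto $L^2(Q)$. Let $F(z,z',a)$ be the average of
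\[
\overline{\chi(\gamma)}\chi(\gamma')\,\big\langle T_{a'}(\gamma z),T_{a'}(\gamma'z')\big\rangle,\qquad
a'=(\gamma_1a_{\sigma(1)},\ldots,\gamma_pa_{\sigma(p)}),
\]
over $\gamma,\gamma',\gamma_1,\ldots,\gamma_p\in\Gamma$ and over all permutations $\sigma$. It is symmetric in $a$, bounded by $\|T\|_\infty^2$, and is a Hermitian positive semidefinite kernel in $(z,z')$.

If $\chi\ne1$, the functions of $L^2_\chi(\bar Q)$ are centered, and $K_{\bar Q}$ becomes the operator on $L^2(Q)$ with kernel $\int F(z,z',a)\,dQ^p(a)$. If $\chi=1$, it becomes the same operator centered in both variables.

Apply Lemma \ref{lem:ramsey} to $F$ with $L=1$, and let $Q_n$ be the law of $Z^n$, which is carried by $B$ for large $n$. Let $K^*$ have kernel $\int F^*(s,t,u)\,du$. For $q\ge2$, the trace of $K_{\bar Q_n}^q$ on $L^2_\chi(\bar Q_n)$ converges to $\tr(K^*)^q$ if $\chi\ne1$. If $\chi=1$ it converges to $\tr(\Pi K^*\Pi)^q$, since centering only introduces further independent arguments. The numbers $D(\bar Q_n)$ are bounded, because $\tr K_{\bar Q_n}^2$ is. Along a subsequence they converge to some $D^*\ge\inf D$. By Step 1, the spectrum we are looking for is that of $K^*/D^*$, or of $\Pi K^*\Pi/D^*$.

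\item \textbf{Step 3} [Form of the limit.]

The points $u_1,\ldots,u_p$ cut $[0,1]$ into gaps of lengths $d_0,\ldots,d_p$, and $I(s)$ is the number of the gap that contains $s$. The function $F^*$ depends only on the order of its arguments, is symmetric in $u$, and is Hermitian. So
\[
F^*(s,t,u)=C_{I(s),I(t)}+\ii\,\theta_{I(s)}\operatorname{sign}(s-t)\,\I_{\{I(s)=I(t)\}},
\]
with $C$ Hermitian and $\theta_0,\ldots,\theta_p$ real. Positivity of $F$ and Lemma \ref{lem:ramsey}(iii) give, for every bounded measurable $f$,
\[
\int F^*(s,t,u)\,\overline{f(s,u)}f(t,u)\,ds\,dt\,du\ge0.
\]
Take $f=e^{\pm2\pi\ii s/d_j}$ on the gap $j$ and $f=0$ elsewhere. The integral equals $\pm\theta_j\,\E d_j^2/\pi$, so $\theta_j=0$. Next take $f=c_j\prod_{i\ne j}d_i$ on the gap $j$, for all $j$. This gives $\sum_{i,j}\bar c_iC_{ij}c_j\ge0$. Hence $C$ is positive semidefinite and $K^*/D^*=K^{C/D^*}$. \QEDB
\end{itemize}

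\item \textbf{Proof of Property \ref{prop:spacing}.}

\begin{itemize}[leftmargin=*]
\item \textbf{Step 1} [Differentiation formulas and part (i).]

Let $K$ have a continuous Hermitian kernel that is polynomial on the two triangles. Then $K_--K_+=(s-t)A(s,t)$, where $A$ is a polynomial with $A(s,t)=\overline{A(t,s)}$. So $\alpha(s)=A(s,s)$ is real, and $\beta(s):=-2\partial_1A(s,s)$ satisfies
\begin{equation}
\label{eq:beta}
\operatorname{Re}\beta=-\alpha'.
\end{equation}
Let $K_n$ be the compact operator whose kernel is $\partial_s^nK(s,t)$ off the diagonal. Splitting the integral at $t=s$ and differentiating gives, for some polynomial $\delta$,
\begin{equation}
\label{eq:diff}
(Kf)''=-\alpha f+K_2f,\quad(K_2f)'=\beta f+K_3f,\quad(K_3f)'=\delta f+K_4f.
\end{equation}

The kernel $K^C$ is of this type, since the law of $(I(s),I(t))$ is given by multinomial probabilities, and it is positive semidefinite. A first order expansion shows that $\alpha(t)$ is the limit of $[K(s,s)+K(t,t)-2\operatorname{Re}K(s,t)]/(s-t)$ as $s\downarrow t$. For $K^C$ this gives
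\[
\alpha(t)=\sum_{i=1}^p\big(C_{ii}+C_{i-1,i-1}-2\operatorname{Re}C_{i,i-1}\big)\,b_i(t),
\]
where $b_i$ is the density of the $i$th order statistic of $U_1,\ldots,U_p$. Write $C$ as the Gram matrix of $p+1$ vectors. The coefficients above are the squared distances between consecutive vectors. If all of them vanish, $C$ is constant and $K^C$ has rank at most one. Otherwise $\alpha>0$ on $(0,1)$. Centering adds the same polynomial to $K_+$ and $K_-$, so it does not change $\alpha$. As $\alpha$ is linear in $C$, part (i) follows.

\item \textbf{Step 2} [Part (ii).]

Let $n(x;A)$ be the number of singular values of an operator $A$ that exceed $x$. We use Ky Fan's inequality $n(x+y;A+B)\le n(x;A)+n(y;B)$ (see \cite{gohberg}, Chapter II).

Let $Vf(s)=\int_0^sf$. The operator $V+V^*$ has rank one, and $V^*V$ has eigenvalues $(\pi(j-\frac12))^{-2}$. Therefore $n(R^{-2};V^2)\sim R/\pi$. For a step function $\tilde\alpha\ge0$, the operator $V^2\tilde\alpha$ differs by a finite rank operator from the direct sum of its diagonal blocks. By scaling,
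\[
n(R^{-2};V^2\tilde\alpha)=\frac R\pi\int_0^1\sqrt{\tilde\alpha}+o(R).
\]
By \eqref{eq:diff}, $K=V^2(K_2-\alpha)$ up to rank two. Given $0<\eta<1$, approximate $\alpha$ uniformly by such a $\tilde\alpha$, and $K_2$ in norm by a finite rank operator, both within $\eta$. Then $K=-V^2\tilde\alpha+V^2B$ up to finite rank, with $\|B\|\le2\eta$. Moreover $n(\sqrt\eta R^{-2};V^2B)=O(1+\eta^{1/4}R)$. Apply Ky Fan's inequality in both directions, and let $R\to\infty$ and then $\eta\to0$. We get $n(R^{-2};K)\sim\ell R/\pi$, which is (ii).

\item \textbf{Step 3} [Mass near the endpoints.]

Let $f_j$ be orthonormal eigenfunctions with frequencies $\omega_j$, and let $E_\eta=[0,\eta]\cup[1-\eta,1]$. By \eqref{eq:diff}, $\|(Kf)''\|\le c\|f\|$. Interpolate $Kf$ linearly on $n$ equal pieces of each component of $E_\eta$. This shows that the eigenvalue number $4n+1$ of $\I_{E_\eta}K\I_{E_\eta}$ is at most $c\,\eta^2/n^2$.

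The projection on the span of $f_1,\ldots,f_J$ is dominated by the identity and by $\omega_J^2K$. Compress it to $E_\eta$ and take the trace. The min-max principle and (ii) give
\begin{equation}
\label{eq:ends}
\sum_{j\le J}\|f_j\I_{E_\eta}\|^2\le4+4\sum_{n\ge1}\min\Big(1,\frac{c\,\eta^2\omega_J^2}{n^2}\Big)\le c_1(1+\eta J),
\end{equation}
with $c_1$ independent of $\eta$ and $J$.

\item \textbf{Step 4} [Eigenfunctions in the interior.]

Let $x(s)=\int_0^s\sqrt\alpha-\ell/2$, and fix $\eta$ so small that $x$ vanishes inside $[\eta,1-\eta]$. In this step $O(1)$ and $o(1)$ refer to the $L^2$ norm on that interval, as $j\to\infty$.

Write $f=f_j$, $\omega=\omega_j$ and $\psi=K_2f$. The function $f=\omega^2Kf$ is smooth by \eqref{eq:diff}. Since $K_2$ is compact, $\psi=o(1)$. By \eqref{eq:diff}, $\psi'=O(1)$ and $\psi''=\beta f'+O(1)$. Put $u=f-\psi/\alpha$. Then $f''=-\omega^2\alpha u$ and $f'=u'+O(1)$, whence
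\[
u''+\frac\beta\alpha u'+\omega^2\alpha u=O(1).
\]
Let $\rho$ solve $2\rho'/\rho=-\alpha'/(2\alpha)-\beta/\alpha$ on $(0,1)$. By \eqref{eq:beta} we may normalize it so that $|\rho|^2=\sqrt\alpha$, that is, $|\rho|^2ds=dx$. The substitution $u=\rho\,y(x)$ removes the first derivative and gives $y''+\omega^2y=O(1)$. By variation of constants from $x=0$, the function $y$ is within $O(1/\omega)$ of the solution of the homogeneous equation with the same Cauchy data at $0$. Hence
\begin{equation}
\label{eq:wkb}
f_j=\rho\,\big(A_je^{\ii\omega_jx}+B_je^{-\ii\omega_jx}\big)+o(1),
\end{equation}
where $(A_j,B_j)\in\mathbb C^2$ does not depend on $\eta$. These vectors are bounded, because $\|f_j\|=1$ and the two exponentials are asymptotically orthogonal.

\item \textbf{Step 5} [Part (iii).]

Suppose that $\mathcal B=\{j:\omega_{j+2}-\omega_j\le2\pi/\ell-\epsilon\}$ has upper density $d>0$. Let $M_j(\eta)=\sum_{i=0}^2\|f_{j+i}\I_{E_\eta}\|^2$ and $c_2=6c_1/d$. By \eqref{eq:ends} and Markov's inequality, for each $n\geq1$ the set $\{j:M_j(4^{-n})>c_22^{-n}\}$ has upper density at most $d\,2^{-n-1}$. A finite union of these sets has upper density at most $d/2$. So there is a sequence $j\to\infty$ in $\mathcal B$ along which
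\begin{equation}
\label{eq:tight}
\limsup_jM_j(4^{-n})\le c_22^{-n}\quad\text{for every }n.
\end{equation}
Along a subsequence, for $i=0,1,2$, the vector $(A_{j+i},B_{j+i})$ converges to some $e_i\in\mathbb C^2$, and $\omega_{j+i}-\omega_j$ converges to some $\tau_i\in[0,2\pi/\ell-\epsilon]$.

Insert \eqref{eq:wkb} in $\int_\eta^{1-\eta}f_{j+i}\overline{f_{j+i'}}$. The terms that oscillate at the sum of two frequencies tend to zero. Let $j\to\infty$ and then $\eta\to0$, using \eqref{eq:tight}. Since the limiting interval is symmetric, we obtain
\[
\I_{\{i=i'\}}=\langle e_i,e_{i'}\rangle\int_{-\ell/2}^{\ell/2}\cos\big((\tau_i-\tau_{i'})x\big)\,dx.
\]
The integral is positive because $|\tau_i-\tau_{i'}|<2\pi/\ell$. So $e_0,e_1,e_2$ are non-zero and pairwise orthogonal in $\mathbb C^2$, which is impossible.

Thus $\mathcal B$ has density zero for every $\epsilon$. The negative part of $\omega_{j+2}-\omega_j-2\pi/\ell$ is bounded, so its Ces\`aro means tend to zero. By telescoping and (ii), the Ces\`aro means of $\omega_{j+2}-\omega_j-2\pi/\ell$ also tend to zero. The same then holds for the positive part, and (iii) follows.

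\item \textbf{Step 6} [Part (iv).]

Write $\ell=\ell(K)$ and $\ell'=\ell(K')$. View the frequencies of $K$ as a subsequence of those of $K'$. By (ii) this subsequence has density $\ell/\ell'$. Assume $\ell<\ell'$, and choose $\epsilon$ with $2\pi/\ell'+\epsilon<2\pi/\ell-\epsilon$.

Cut the frequencies of $K'$ into consecutive triples. A triple that lies entirely in the subsequence is also consecutive for $K$. Its first index then belongs to the exceptional set of (iii), either for $K$ or for $K'$. So such triples have density zero, and $\ell/\ell'\le2/3$. \QEDB
\end{itemize}

\item \textbf{Proof of Theorem \ref{thm:main}.}

For the first two steps, assume that a Cram\'er--von Mises index satisfies \textbf{HI}, \textbf{HC} and \textbf{HF}. Fix a $G$--invariant $P$ with a positive density, and put $K=K_P/D(P)$. We will use the following consequence of \eqref{eq:inj}. If a closed $K$--invariant subspace contains an infinite-dimensional space of bounded functions, then the spectrum of $K$ on it is infinite. Otherwise, finitely many linear conditions would produce a bounded centered $f\ne0$ with $Kf=0$.

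\begin{itemize}[leftmargin=*]
\item \textbf{Step 1} [The group is finite.]

If it is not, $G$ contains a circle $\{\gamma_\theta:\theta\in\R/2\pi\mathbb Z\}$. For $w\in\mathbb Z$, let $L_w$ be the space of functions with $f\circ\gamma_\theta=e^{\ii w\theta}f$, and let $\Lambda_w$ be the spectrum of $K$ on $L_w$. The space $L^2(P)$ is the orthogonal sum of the $L_w$. Since $K$ is compact, its norm on $L_w$ tends to $0$ as $|w|\to\infty$.

Each $\Lambda_w$ is infinite. Indeed, orbits are null sets because $k\ge2$, so there are infinitely many free orbits. On a free orbit, the function $\gamma_\theta z\mapsto e^{\ii w\theta}$ extends to a continuous function with compact support in any given invariant neighborhood. Its projection on $L_w$ is continuous, is supported in that neighborhood, and equals $1$ at $z$. Finitely many orbits have disjoint invariant neighborhoods, so $L_w$ contains arbitrarily many linearly independent bounded functions.

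Let $w\ge1$ and $n>w$. Apply Property \ref{prop:reduction} to the subgroup of order $n$ of the circle and to $\chi(\gamma_\theta)=e^{\ii w\theta}$, which is not trivial on it. We get matrices $C_{w,n}$, bounded uniformly in $n$, such that the spectrum of $K^{C_{w,n}}$ is
\[
\bigcup_{w'\equiv w\ (\mathrm{mod}\ n)}\Lambda_{w'},
\]
with multiplicities added. Along a subsequence, $C_{w,n}$ converges to a matrix $C_w$, and the operators converge in norm. The eigenvalues coming from $w'\ne w$ tend uniformly to zero. Hence the spectrum of $K^{C_w}$ is exactly $\Lambda_w$.

All these spectra are infinite, so all these operators are regular by Property \ref{prop:spacing}(i). Denote their lengths by $\ell_{w,n}$ and $\ell_w$. The spectrum of $K^{C_{1,n}}$ contains both $\Lambda_1$ and $\Lambda_{n+1}$. By Property \ref{prop:spacing}(ii),
\[
\ell_{1,n}\ge\ell_1+\ell_{n+1}>\ell_1.
\]
Property \ref{prop:spacing}(iv) then gives $\ell_1\le\frac23\ell_{1,n}$ for every $n\geq 2$. But $\ell_{1,n}\to\ell_1>0$ along a subsequence, by Property \ref{prop:spacing}(i). This is a contradiction.

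\item \textbf{Step 2} [The group embeds in $O(2)$.]

Now $G$ is finite. Let $\Gamma$ be a subgroup and $\chi$ a homomorphism from $\Gamma$ to the unit circle. Every bounded function on a small ball around a free point extends to an element of $L^2_\chi(P)$. So the spectrum of $K$ on $L^2_\chi(P)$ is infinite. By Properties \ref{prop:reduction} and \ref{prop:spacing}(i), it is the spectrum of a regular operator.

For $\chi=1$, denote the frequencies by $\omega_j^\Gamma$ and the length by $\ell_\Gamma$. For the trivial subgroup write $\omega_j$ and $\ell$; these describe the whole spectrum of $K$. A non-trivial cyclic subgroup $\Gamma$ has some $\chi\ne1$, so Property \ref{prop:spacing}(ii) gives $\ell_\Gamma<\ell$. Choose $0<\epsilon<2\pi/\ell$ with $2\pi/\ell+2\epsilon<2\pi/\ell_\Gamma$ for all such $\Gamma$. Call a number $\omega$ \textit{exceptional} in either of the following cases:
\begin{itemize}
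\item $\omega=\omega_j$, and $|\omega_{i+2}-\omega_i-2\pi/\ell|>\epsilon$ for some $i\in\{j,j+1,j+2\}$;
\item $\omega=\omega_j^\Gamma$ for a non-trivial cyclic $\Gamma$, and $\omega_{j+2}^\Gamma-\omega_j^\Gamma\le2\pi/\ell+\epsilon$.
\end{itemize}
By Property \ref{prop:spacing}(ii) and (iii), $[0,R]$ contains $o(R)$ exceptional numbers. By the same two statements, for some $c>0$ and all large $R$ it contains at least $cR$ distinct values $\omega_j^G$. So some non-exceptional $\omega$ is the frequency of a $G$--invariant eigenfunction.

Let $j$ be the last index with $\omega_j=\omega$. Then
\[
\omega<\omega_{j+1}\le\omega_{j+2}\le\omega+2\pi/\ell+\epsilon.
\]
If $\omega_{j+2}<\omega_{j+3}$, let $E$ be the sum of the real eigenspaces with frequencies $\omega_{j+1}$ and $\omega_{j+2}$. Otherwise $\omega_{j+1}<\omega_{j+2}=\omega_{j+3}<\omega_{j+4}$, and we let $E$ be the real eigenspace with frequency $\omega_{j+2}$. In both cases $E$ is a plane on which $G$ acts orthogonally.

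Suppose that a non-trivial cyclic subgroup $\Gamma$ acts trivially on $E$. Then the frequencies $\omega_i^\Gamma$ include $\omega$ and two further terms in $(\omega,\omega+2\pi/\ell+\epsilon]$. This would make $\omega$ exceptional. Hence $G$ acts faithfully on $E$, and it embeds in $O(2)$.

\item \textbf{Step 3} [Existence.]

Identify $G$ with a finite subgroup of $O(2)$. Choose an open arc of the unit circle whose images under $G$ are disjoint, and a Borel injection $\iota$ of $\M$ into this arc. Order the arc counterclockwise. In each free orbit select the point $z$ for which $\iota(z)$ comes first, and set $\phi(\gamma z)=\gamma\,\iota(z)$ for $\gamma\in G$. This defines a Borel, injective and equivariant map $\phi$ from a set of full measure into the circle.

Let $T_a(z)$ indicate that $\phi(z)$ lies in the counterclockwise arc from $\phi(a_1)$ to $\phi(a_2)$. For $P\in\Pc$, the law of $\phi(Z)$ has no atoms, and $Z$ is almost surely a Borel function of $\phi(Z)$. All the required properties now follow from Section \ref{sec:circle}. \QEDB
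\end{itemize}

\item \textbf{Proof of Corollary \ref{cor:full}.}

The line and the circle are covered by Section \ref{sec:circle}. Part (i) then follows from Theorem \ref{thm:main}, since $G$ is compact. For (ii) it is enough to find a circle of isometries when $k\ge2$. If the symmetric space is not flat, the stabilizer of a point is a compact group of positive dimension. If it is flat, it is the product of a Euclidean space and a flat torus (see \cite{helgason}, Chapters IV and V), and it has a circle of translations or of rotations. \QEDB

\item \textbf{Proof of Theorem \ref{thm:general}.}

Under weak \textbf{HF}, let $\Lambda$ be the common spectrum of the operators $H_P/D(P)$. If $\Lambda$ is empty, (i) is trivial and \textbf{HL} fails. So we assume that it is not empty.

\begin{itemize}[leftmargin=*]
\item \textbf{Step 1} [A limit with bounded multiplicities.]

Apply Lemma \ref{lem:ramsey} to the function $F$ of $(z_1,\ldots,z_m)$ whose $r^m$ components are the values $h((x_1,z_1),\ldots,(x_m,z_m))$. Let $P_n$ be the law of $Z^n$. We obtain a symmetric kernel $h^*$ on $\mathcal X\times\{1,\ldots,L\}\times[0,1]$. It is degenerate, because the second moment of $\E[h\mid W_1]$ is the expectation of a product of two copies of $h$. Let $H^*$ be the operator associated with $h^*$. By \eqref{eq:trace}, $\tr H_{P_n}^q\to\tr(H^*)^q$ for all $q\ge2$.

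Taking $q=2$ shows that $D(P_n)$ converges to some $D^*\ge0$, which is positive if and only if $H^*\ne0$. In that case the spectrum of $H^*$ is $D^*\Lambda$.

View $H^*$ as an operator on $L^2([0,1];\mathbb C^{rL})$. On each of the triangles $\{s<t\}$ and $\{s>t\}$, its kernel is a matrix of polynomials of degree at most $m-2$. Extend the first of these to the whole square. This writes $H^*=A+V$, where $A$ has rank at most $rL(m-1)$ and $V$ has a bounded kernel supported by $\{s>t\}$. Such a Volterra operator has no non-zero eigenvalue. If $H^*f=\lambda f$ with $\lambda\neq0$ and $Af=0$, then $Vf=\lambda f$ and $f=0$. So $A$ is injective on each such eigenspace. We conclude that, if $D^*>0$, all multiplicities in $\Lambda$ are at most $rL(m-1)$.

Under \textbf{HF}, take $L=1$. Then $D^*\ge\inf D>0$ and $h^*/D^*$ defines a rank index. This proves (i).

\item \textbf{Step 2} [Arbitrary normalizations.]

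Under weak \textbf{HF} we must choose $y_1,\ldots,y_L$ so that $H^*\ne0$. Integrating the inputs in \eqref{eq:trace} gives $\tr H_P^2=\int\Psi\,dP^{2m-2}$, where $\Psi$ is a fixed linear combination of products of two components of $F$.

Fix $P\in\Pc$ and draw $y_1,\ldots,y_L$ independently from $P$. Almost surely they satisfy the hypothesis of Lemma \ref{lem:ramsey}. The average of $\Psi$ over their tuples with distinct indices has mean $\tr H_P^2>0$, so it is at least this large with positive probability. Fix such an outcome. Let $\epsilon_L\le2m^2/L$ be the probability of a repetition among $2m-2$ uniform labels. By Lemma \ref{lem:ramsey}(ii),
\[
\tr(H^*)^2\ge(1-\epsilon_L)\tr H_P^2-\epsilon_L\binom m2^2\sup|F|^2.
\]
This is positive for large $L$. So the multiplicities in $\Lambda$ are bounded by some finite number $M$.

\item \textbf{Step 3} [Representations of large dimension.]

Let $M\geq1$ bound the multiplicities, let $G$ be compact, and assume \textbf{HI}. Take a $G$--invariant $P$ with a positive density. Suppose that an irreducible representation $\varpi$ of dimension larger than $M$ has, in its isotypic component of $L^2(P)$, a bounded function $f\ne0$. This function is centered, since $\varpi$ is not trivial.

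The eigenspaces of $H_P$ for non-zero eigenvalues are $G$--invariant and have dimension at most $M$. They contain no copy of $\varpi$, so they are orthogonal to $b\otimes f$ for every function $b$ of the input. Hence $H_P(b\otimes f)=0$. Taking a real centered $b\ne0$, and the real or the imaginary part of $f$, we see that \textbf{HL} fails.

If $G$ is finite, the indicators of the images of a small ball around a free point span the regular representation. It contains every irreducible representation. With $M=r(m-1)$, this proves (ii).

If $G$ is compact, connected and not abelian, replace it by its commutator subgroup, which is compact, connected, semisimple and non-trivial. By Weyl's dimension formula, this group has finitely many irreducible representations of dimension at most $M$. By the Peter--Weyl theorem, each of them occurs with finite multiplicity in the $L^2$ space of an orbit (see \cite{brocker} for both facts). Some orbit has positive dimension, so its $L^2$ space is infinite-dimensional and contains an irreducible $\varpi$ of dimension larger than $M$. Extend a non-zero function of this representation to a continuous function with compact support in $\M$, and project it on the isotypic component of $\varpi$. The result is continuous, has compact support, and is unchanged on the orbit. It is the required function $f$, and (iii) follows from Step 2. \QEDB
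\end{itemize}
\end{enumerate}

\end{document}
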